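# Network Embedding as Low-Dimensional Matrix Factorization: DeepWalk on Sparse Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu et al. [19] showed that DeepWalk implicitly factorizes the element-wise logarithm of a random-walk matrix polynomial. Their theorem treats all inner products as free variables, which requires the embedding dimension to be at least the number $n$ of vertices. We determine when a much smaller dimension suffices. For a fixed window size and accuracy $\varepsilon$, we prove that: (1) on unweighted networks from any class of bounded expansion, such as planar networks, the DeepWalk matrix can be factorized to error $\varepsilon$ in every entry in dimension $O(\varepsilon^{-2}\log^3 n)$, however large the degrees are; (2) in this dimension, every optimal DeepWalk embedding reproduces the closed form with weighted mean error $O(\varepsilon)$ as the walks grow long; (3) the dimension is optimal up to a factor $O(\log(\varepsilon^{-1}\log n))$, already on trees, for every window size at least two; (4) a subgraph-closed class admits dimension $n^{o(1)}$ for all window sizes if and only if it is nowhere dense, and otherwise some window size requires dimension $\Omega(\sqrt n)$. The main tool is a bound on the factorization norm of the element-wise logarithm of a matrix of small nonnegative rank.

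## 1 INTRODUCTION

DeepWalk [18] embeds a network by training skip-gram on random walks. Its standard explanation is that it performs an implicit matrix factorization.

Formally, let $G=(V,E,A)$ be a connected undirected simple graph with $n\ge2$ vertices and edge weights scaled to lie in $[1,W]$. Let $D=\operatorname{diag}(d_v)$ be its degree matrix, $P=D^{-1}A$, and $\operatorname{vol}(G)=\sum_v d_v$. DeepWalk with window size $T$ and $b$ negative samples learns matrices $X,Y\in\mathbb R^{n\times d}$ with rows $x_w,y_c$. Theorem 2.3 of Qiu et al. [19] says that, as the walk length tends to infinity, DeepWalk factorizes

$$Z=\log\Big(\frac{\operatorname{vol}(G)}{b}K\Big),\qquad K=\frac1T\sum_{r=1}^TP^rD^{-1}. \tag{1}$$

The logarithm is element-wise, with $\log0=-\infty$.

The step from co-occurrence counts to embeddings in that theorem comes from Levy and Goldberg [15]. It assumes that the $n^2$ inner products can be chosen independently, that is, $d\ge n$. Embeddings, however, are used with $d\ll n$. Later work sharpened the convergence of the counts [14, 20] and analyzed low dimensions on random block models [8, 13, 22]. For arbitrary sparse graphs, low-dimensional factorizations are known for the sign pattern of the adjacency matrix [6, 7]. These do not give the values in Eq. 1. Moreover, when $T\ge2$, any two neighbors of a vertex co-occur, so all entries of $Z$ can be finite even on a tree.

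**Table 1: Worst-case dimension needed to factorize the DeepWalk matrix to error $\varepsilon$ in every entry.**

| Networks (unweighted) | Upper bound | Lower bound |
|---|---|---|
| Trees, planar graphs, or any class of bounded expansion containing all trees | $O\big(\frac{\log^3n}{\varepsilon^2}\big)$ | $\Omega\big(\frac{\log^3n}{\varepsilon^2\log(\varepsilon^{-1}\log n)}\big)$ |
| Any nowhere dense class | $n^{o(1)}/\varepsilon^2$ | |
| Any other subgraph-closed class | $n$ (trivial) | $\Omega(\sqrt n)$ for some $T$ |

The window size is fixed. The first lower bound assumes $T\ge2$ and $n^{-1/2}\log n\le\varepsilon\le1$.

**Contributions** First, we reduce the dimension in the factorization theorem from $n$ to $O(\varepsilon^{-2}\log n\log^2(nW))$ on every class of bounded expansion (Corollary 2.10). These classes include all classes that exclude a minor or a topological minor, and they capture several random models of complex networks [9]. We prove both that an entrywise factorization exists and that every optimal embedding is accurate on average.

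Second, we show that this dimension is nearly optimal in $n$, $W$ and $\varepsilon$ simultaneously (Thm. 3.2).

Third, we characterize the subgraph-closed classes on which dimension $n^{o(1)}$ suffices (Corollary 3.5).

Our upper bound allows an error $\varepsilon$, assumes structural sparsity, and has a constant that grows quickly with $T$. Section 3 shows that none of these three features can be removed.

## 2 THEORETICAL ANALYSIS AND PROOFS

Section 2.1 reduces the behavior of DeepWalk in dimension $d$ to a question about the matrix $Z$. Section 2.2 studies the element-wise logarithm, and Section 2.3 applies the result to sparse networks.

### 2.1 DeepWalk in Dimension $d$

**Preliminary on DeepWalk** We use the model of [19]. A fixed number of random walks $(w_1,\dots,w_L)$ are drawn, from any starting distribution. For $j\le L-T$ and $1\le r\le T$, the pairs $(w_j,w_{j+r})$ and $(w_{j+r},w_j)$ are added to a multiset $\mathcal D$. With $\sigma$ the sigmoid function, skip-gram with negative sampling maximizes

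$$\mathcal L_L(X,Y)=\sum_{w,c}\Big(\hat p_{wc}\log\sigma(x_w^\top y_c)+\hat q_{wc}\log\sigma(-x_w^\top y_c)\Big),$$

where $\hat p_{wc}=\#(w,c)/|\mathcal D|$ and $\hat q_{wc}=b\,\#(w)\#(c)/|\mathcal D|^2$.

The windows $(w_j,\dots,w_{j+T})$ form a finite irreducible Markov chain. By the ergodic theorem and reversibility, almost surely as $L\to\infty$,

$$\hat p_{wc}\to p_{wc}=\frac{d_wd_cK_{wc}}{\operatorname{vol}(G)},\qquad \hat q_{wc}\to q_{wc}=\frac{b\,d_wd_c}{\operatorname{vol}(G)^2}.$$

These are the limits found in [19], and they hold for bipartite graphs as well (see also [14]). Note that $Z_{wc}=\log(p_{wc}/q_{wc})$.

**Definition.** For $\varepsilon\ge0$, let $\dim_\varepsilon(G,T)$ be the least $d$ with the following property. For every $\tau>0$ there are $X,Y\in\mathbb R^{n\times d}$ such that

$$|x_w^\top y_c-Z_{wc}|\le\varepsilon\ \text{ if }K_{wc}>0,\qquad x_w^\top y_c\le-\tau\ \text{ if }K_{wc}=0.$$

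Thus the infinite entries must be approached without increasing the dimension. Clearly $\dim_\varepsilon(G,T)\le n$.

To measure the error of a trained embedding, we weight each entry by the curvature of the objective at its optimum, $h_{wc}=p_{wc}q_{wc}/(p_{wc}+q_{wc})$. Put $H=\sum_{w,c}h_{wc}$ and $\delta_{wc}=x_w^\top y_c-Z_{wc}$, and define

$$\operatorname{Err}(X,Y)=\frac1H\Big(\sum_{K_{wc}>0}h_{wc}\min\{\delta_{wc}^2,|\delta_{wc}|\}+\sum_{K_{wc}=0}q_{wc}\log\big(1+e^{x_w^\top y_c}\big)\Big).$$

The supremum of $\mathcal L_L$ need not be attained. We call a sequence $(X_L,Y_L)$ *optimal in dimension $d$* if $\mathcal L_L(X_L,Y_L)$ is within $o(1)$ of the supremum over $d$-dimensional embeddings.

**Theorem 2.1.** *Let $0\le\varepsilon\le1$ and $d\ge\dim_\varepsilon(G,T)$. Almost surely, every sequence that is optimal in dimension $d$ satisfies*
$$\limsup_{L\to\infty}\operatorname{Err}(X_L,Y_L)\le2\varepsilon^2.$$

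**Proof.** See Appendix. □

**Remark 1.** For $\varepsilon=0$ and $d=n$, this says that $X_LY_L^\top\to Z$ entrywise, which is the factorization statement of [19]. The rest of this section bounds $\dim_\varepsilon$.

### 2.2 The Element-wise Logarithm

**Preliminary on the Factorization Norm** For a real matrix $B$, let $\gamma_2(B)$ be the minimum of $\max_w\|x_w\|\cdot\max_c\|y_c\|$ over all factorizations $B_{wc}=x_w^\top y_c$, in any dimension. This is a norm (see [16]). Write $\circ$ for the element-wise product. Taking tensor products of the vectors gives

$$\gamma_2(B\circ B')\le\gamma_2(B)\gamma_2(B'),\qquad \operatorname{rank}(B\circ B')\le\operatorname{rank}(B)\operatorname{rank}(B').$$

We use the following standard consequence of the Johnson–Lindenstrauss lemma.

**Theorem 2.2.** (see [3]) *If $B$ is $n\times n$, $\gamma_2(B)\le\Gamma$ and $0<\varepsilon\le\Gamma$, then some matrix of rank $O(\Gamma^2\varepsilon^{-2}\log n)$ is within $\varepsilon$ of $B$ in every entry.*

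A matrix with bounded entries can have $\gamma_2$ of order $\sqrt n$, and then Thm. 2.2 gives nothing. The next two theorems give bounds that do not depend on the size of the matrix.

**Theorem 2.3.** *Let $\alpha_i(w),\beta_i(c)\in[-R,R]$ for $i=1,\dots,k$, and let $B_{wc}=\max_i(\alpha_i(w)+\beta_i(c))$. Then $\gamma_2(B)\le2^{O(k\log 2k)}R$.*

**Proof.** By scaling, assume $R=1$. Let $F_i$ be the matrix with entries $\alpha_i(w)+\beta_i(c)$, so that $\gamma_2(F_i)\le2$.

For $j\ge0$, round all $\alpha_i(w)$ and $\beta_i(c)$ down to multiples of $2^{-j}$. Let $E_{j,i}$ be the 0/1 matrix of the pairs $(w,c)$ for which $i$ is the least index maximizing the rounded sum. Put $B_j=\sum_iE_{j,i}\circ F_i$. Rounding lowers each sum by at most $2^{1-j}$, so entrywise

$$0\le B-B_j\le2^{1-j},\qquad\text{and hence}\qquad|B_{j+1}-B_j|\le2^{1-j}. \tag{2}$$

We first bound $\gamma_2(E_{j,i})$. Compare the rounded sums with indices $i$ and $i'$, moving the $\alpha$ terms to one side and the $\beta$ terms to the other. After multiplying by $2^j$ and shifting, the comparison, strict or not, takes the form $f(w)>g(c)$, where $f$ and $g$ are nonnegative integers with $j+3$ bits.

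Split this event according to the first bit at which $f(w)$ and $g(c)$ differ. Each part says that the earlier bits agree, that $f(w)$ has a one in this position, and that $g(c)$ has a zero. Its indicator matrix has $\gamma_2\le1$: give each row and column the standard basis vector indexed by its earlier bits, or the zero vector if its current bit is wrong. So each comparison has $\gamma_2\le j+3$. Since $E_{j,i}$ is an element-wise product of $k-1$ comparisons,

$$\gamma_2(E_{j,i})\le(j+3)^{k-1}.$$

Next, for $a>0$ consider the triangle wave

$$\varphi_a(t)=\frac{8a}{\pi^2}\sum_{r=1,3,5,\dots}\frac{(-1)^{(r-1)/2}}{r^2}\sin\frac{\pi rt}{2a}.$$

It equals $t$ on $[-a,a]$, and the absolute values of its coefficients sum to $a$. A matrix with entries $\sin(f(w)+g(c))$ has $\gamma_2\le1$ by the addition formula. Applying $\varphi_a$ element-wise therefore gives $\gamma_2(\varphi_a(F_{i'}-F_i))\le a$.

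Wherever $E_{j,i}\circ E_{j+1,i'}$ equals one, $B_{j+1}-B_j$ equals $F_{i'}-F_i$. By Eq. 2,

$$B_{j+1}-B_j=\sum_{i,i'}E_{j,i}\circ E_{j+1,i'}\circ\varphi_{2^{1-j}}(F_{i'}-F_i).$$

Finally $B=B_0+\sum_{j\ge0}(B_{j+1}-B_j)$, so

$$\gamma_2(B)\le2k\,3^{k-1}+k^2\sum_{j\ge0}(j+4)^{2k-2}\,2^{1-j}=2^{O(k\log2k)}.\qquad\square$$

**Theorem 2.4.** *Let $u_w,u'_c\in[0,1]^k$ and $0<\mu\le1/e$. The matrix with entries $\log(\mu+u_w^\top u'_c)$ has $\gamma_2\le2^{O(k\log2k)}\log(1/\mu)$.*

**Proof.** For $1\le i\le k$, put $\alpha_i(w)=\log u_{w,i}$ and $\beta_i(c)=\log u'_{c,i}$. These lie in $[-\infty,0]$. Put $\alpha_0=\log\mu$ and $\beta_0=0$. Let $g_0,\dots,g_k$ be independent standard Gumbel variables, shifted to have mean zero. The classical Gumbel-max identity gives

$$\log(\mu+u_w^\top u'_c)=\mathbb E\max_{0\le i\le k}\big(\alpha_i(w)+\beta_i(c)+g_i\big).$$

Fix the $g_i$, and let $g^*=\max_i|g_i|$. Raise every $\alpha_i(w)$ and $\beta_i(c)$ that is below $\log\mu-2g^*$ to that value. Each affected term is at most $\log\mu-g^*\le\log\mu+g_0$, both before and after the change. So the maximum is unchanged.

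After absorbing $g_i$ into $\alpha_i$, Thm. 2.3 applies with $k+1$ terms and $R=\log(1/\mu)+3g^*$. The claim follows from the convexity of $\gamma_2$ and $\mathbb Eg^*=O(k)$. □

### 2.3 Sparse Networks

**Preliminary on Sparsity** The following notions ignore edge weights. Fix a linear order on $V$. A vertex $v$ is *weakly $r$-reachable* from $u$ if $v$ is the smallest vertex on some $u$–$v$ path of length at most $r$, possibly zero. The number $\operatorname{wcol}_r(G)$ is the least $s$ such that, in some order, at most $s$ vertices are weakly $r$-reachable from each vertex.

A class of graphs has *bounded expansion* if $\operatorname{wcol}_r$ is bounded on it for each $r$. This is Zhu's characterization [23] of the notion of Nešetřil and Ossona de Mendez [17]. The *$r$-subdivision* of a graph replaces each edge by a path with $r$ internal vertices. A class is *nowhere dense* if, for each $r\ge0$, there is a complete graph whose $r$-subdivision is not a subgraph of any member. Classes of bounded expansion are nowhere dense [17].

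Fix integers $m,r\ge1$. Only the graph with no vertices is *$0$-splittable*. A graph is *$\ell$-splittable* if, from the subgraph induced on any ball of radius $r$, one can delete at most $m$ vertices to leave an $(\ell-1)$-splittable graph. We write $(\ell,m,r)$-splittable to show all parameters. This says that Splitter wins the splitter game of [11]. By induction on $\ell$, the property passes to induced subgraphs.

**Theorem 2.5.** *Let $\mathcal C$ be nowhere dense and $r\ge1$.*

*(a)* ([17]) *For every $\eta>0$, the $n$-vertex graphs in $\mathcal C$ have $\operatorname{wcol}_r=O(n^\eta)$.*

*(b)* ([11]) *There are $\ell,m$ such that every graph in $\mathcal C$ is $(\ell,m,r)$-splittable.*

**Proofs and Analysis** In Thms. 2.6–2.9 we assume that

$$G\text{ is }(\ell,m,2T)\text{-splittable},\qquad\operatorname{wcol}_{2T}(G)\le s, \tag{3}$$

and we put $k=\ell m(T+1)$. The idea is to organize the pairs $(w,c)$ into rectangles, so that all short walks from $w$ to $c$ meet a small set of hubs attached to a rectangle. The walks through those hubs form a matrix to which Thm. 2.4 applies. The construction alternates neighborhood covers with moves of Splitter, following Grohe, Kreutzer and Siebertz [11].

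**Theorem 2.6.** *There is a rooted tree of depth at most $\ell$ in which each node $\nu$ has a rectangle $Q_\nu=R_\nu\times C_\nu\subseteq V\times V$ and a set $S_\nu$ of at most $\ell m$ vertices, such that:*

*(a) The root has rectangle $V\times V$ and $S_\nu=\emptyset$. The rectangle of a child is contained in that of its parent.*

*(b) The children of a node have disjoint row sets, and each column belongs to at most $s$ of them.*

*(c) If $(w,c)\in Q_\nu$ lies in the rectangle of no child of $\nu$, then every walk of length at most $T$ from $w$ to $c$ meets $S_\nu$.*

**Proof.** Fix an order witnessing $\operatorname{wcol}_{2T}(G)\le s$, and write $G_\nu=G[C_\nu\setminus S_\nu]$. We maintain two invariants at depth $j$, both of which hold at the root:

1. $G_\nu$ is $(\ell-j)$-splittable and $|S_\nu|\le jm$.
2. Every walk of length between $0$ and $T$ that starts in $R_\nu$ and avoids $S_\nu$ lies in $G_\nu$.

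In particular, $R_\nu\setminus S_\nu\subseteq V(G_\nu)$. If $G_\nu$ has no vertices, then $\nu$ is a leaf. Otherwise we create one child $\nu'$ for each vertex $v$ of $G_\nu$, as follows. Balls and reachability are taken in $G_\nu$.

- $R_{\nu'}$ consists of the $w\in R_\nu\setminus S_\nu$ whose radius-$T$ ball has smallest vertex $v$.
- $C_{\nu'}$ consists of the vertices from which $v$ is weakly $2T$-reachable.
- $S_{\nu'}$ is $S_\nu$ together with the at most $m$ vertices that splittability deletes from the radius-$2T$ ball around $v$.

Properties (a) and (b) are immediate. The set $C_{\nu'}$ lies in the radius-$2T$ ball around $v$, which gives invariant 1 for $\nu'$. Hence the depth is at most $\ell$.

Let $w\in R_{\nu'}$, and let $u$ be in the radius-$T$ ball around $w$. Shortest paths from $u$ to $w$ and from $w$ to $v$ stay inside this ball, where $v$ is smallest. So $u\in C_{\nu'}$. Thus $C_{\nu'}$ contains the whole ball, and invariant 2 for $\nu'$ follows from invariant 2 for $\nu$.

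For (c), suppose that $(w,c)\in Q_\nu$ and that some walk of length at most $T$ from $w$ to $c$ avoids $S_\nu$. By invariant 2, the walk lies in $G_\nu$. So $w\in R_{\nu'}$ for some child $\nu'$, and $c$ is in the radius-$T$ ball around $w$. This gives $(w,c)\in Q_{\nu'}$. □

The entry $K_{wc}$ is a sum over walks from $w$ to $c$. For $S\subseteq V$, let $K^S_{wc}$ be the part contributed by walks that meet $S$, endpoints included. Splitting each walk at its first visit to $S$ gives

$$K^S_{wc}=\sum_{v\in S}\sum_{a=0}^T\Pr\nolimits_w\big[\text{the first visit to }S\text{ is at time }a\text{ and at }v\big]\cdot\frac1{Td_c}\sum_{r=\max(a,1)}^T(P^{r-a})_{vc}.$$

Both factors lie in $[0,1]$, since $d_c\ge1$. Therefore each node $\nu$ has vectors $u_w,u'_c$ with

$$K^{S_\nu}_{wc}=u_w^\top u'_c,\qquad u_w,u'_c\in[0,1]^k. \tag{4}$$

The next theorem handles the finite entries of $Z$, and the one after it handles the infinite entries.

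**Theorem 2.7.** *For $0<\mu\le1/e$, the matrix with entries $\log(\mu+K_{wc})$ has $\gamma_2\le2^{O(k\log k)}s^{\ell/2}\log(1/\mu)$.*

**Proof.** Let $\Lambda^\nu$ have entries $\log(\mu+K^{S_\nu}_{wc})$. By Eq. 4 and Thm. 2.4, $\gamma_2(\Lambda^\nu)\le\Gamma$ for all $\nu$, where $\Gamma=2^{O(k\log k)}\log(1/\mu)$.

By Thm. 2.6(a) and (b), the nodes whose rectangles contain $(w,c)$ form a path starting at the root. At the root, $\Lambda^\nu_{wc}=\log\mu$. At the last node, $K^{S_\nu}_{wc}=K_{wc}$ by (c). Hence

$$\log(\mu+K_{wc})=\log\mu+\sum_{\nu\ne\text{root}}\mathbf 1[(w,c)\in Q_\nu]\,\big(\Lambda^\nu-\Lambda^{\operatorname{parent}(\nu)}\big)_{wc}.$$

Factorize each difference with vectors of squared length at most $2\Gamma$. Replace the row vectors outside $R_\nu$ and the column vectors outside $C_\nu$ by zero, and concatenate over $\nu$. A row belongs to at most $\ell$ non-root nodes. A column belongs to at most $s+\dots+s^\ell\le\ell s^\ell$ of them. So the sum has $\gamma_2\le2\Gamma\ell s^{\ell/2}$, and the constant term adds $\log(1/\mu)$. □

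**Theorem 2.8.** *There is a real matrix $\Phi$ of rank at most $(3s2^k)^{\ell+1}$ such that $\Phi_{wc}=0$ if and only if $K_{wc}>0$.*

**Proof.** See Appendix. □

**Main Results** We now combine the two parts.

**Theorem 2.9.** *Under Eq. 3, for all $0<\varepsilon\le1$,*

$$\dim_\varepsilon(G,T)\le2^{O(k^2)}\,s^{2\ell+2}\,\frac{\log n\,\log^2(nW)}{\varepsilon^2}.$$

**Proof.** If $\varepsilon<1/n$, the bound follows from $\dim_\varepsilon\le n$. So assume $\varepsilon\ge1/n$.

All degrees are at most $nW$, so each positive entry of $K$ is at least $\kappa=T^{-1}(nW)^{-T-1}$. Take $\mu=\varepsilon\kappa/2$. Then $\mu\le1/e$, $\log(1/\mu)=O(T\log(nW))$, and

$$0\le\log(\mu+K_{wc})-\log K_{wc}\le\varepsilon/2\qquad\text{whenever }K_{wc}>0.$$

By Thms. 2.7 and 2.2, there is a matrix $B$ within $\varepsilon/2$ of $\log(\mu+K_{wc})$ in every entry, with

$$\operatorname{rank}B\le2^{O(k\log k)}s^\ell\varepsilon^{-2}\log n\log^2(nW).$$

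Let $J$ be the all-ones matrix, take $\Phi$ from Thm. 2.8, and consider

$$B+\log\big(\operatorname{vol}(G)/b\big)J-t\,\Phi\circ\Phi.$$

Where $K_{wc}>0$, its entry is within $\varepsilon$ of $Z_{wc}$ for every $t$. All other entries tend to $-\infty$ as $t\to\infty$. Its rank is at most $\operatorname{rank}B+1+(3s2^k)^{2\ell+2}$. Since $\ell\le k$, this gives the bound. □

**Corollary 2.10.** *Let $\mathcal C$ have bounded expansion and let $T\ge1$. There is a constant $C=C(\mathcal C,T)$ such that the following holds for every connected $G\in\mathcal C$, all weights in $[1,W]$, all $b>0$ and all $0<\varepsilon\le1$. If*

$$d\ge C\,\varepsilon^{-2}\log n\,\log^2(nW),$$

*then:*

*(a) $d\ge\dim_\varepsilon(G,T)$, so the DeepWalk matrix can be factorized in dimension $d$ to error $\varepsilon$ in every entry;*

*(b) almost surely, every sequence of DeepWalk embeddings that is optimal in dimension $d$ has $\limsup_L\operatorname{Err}(X_L,Y_L)\le2\varepsilon^2$.*

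*If $\mathcal C$ is only nowhere dense, both conclusions hold for $d\ge C(\mathcal C,T,\eta)\,n^\eta\varepsilon^{-2}\log^2(nW)$, for any $\eta>0$.*

**Proof.** By Thm. 2.5(b), $\ell$, $m$ and $k$ depend only on $\mathcal C$ and $T$. Under bounded expansion, so does $s$. In the nowhere dense case, Thm. 2.5(a) gives $s=O(n^{\eta/(4\ell+4)})$, so $s^{2\ell+2}\log n=O(n^\eta)$. Now apply Thms. 2.9 and 2.1. □

## 3 LOWER BOUNDS ON THE DIMENSION

Section 3.1 shows that the dimension in Corollary 2.10(a) is nearly optimal. Section 3.2 shows that nowhere density and a large dependence on $T$ are both necessary.

### 3.1 Trees

**Theorem 3.1.** ([1]) *Let $B$ be a real $t\times t$ matrix with $|B_{ii}|\ge1/2$ for all $i$ and $|B_{ij}|\le\delta$ for $i\ne j$, where $1/(2\sqrt t)\le\delta<1/4$. Then $\operatorname{rank}B=\Omega\big(\log t/(\delta^2\log(1/\delta))\big)$.*

**Theorem 3.2.** *Let $T\ge2$, $W\ge1$ and $n\ge n_0(T)$. There is an $n$-vertex tree $G$ with weights in $[1,W]$ such that $\dim_0(G,T)\ge n/2-2$ and, whenever $n^{-1/2}\log(nW)\le\varepsilon\le1$,*

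$$\dim_\varepsilon(G,T)=\Omega\left(\frac{\log n\,\log^2(nW)}{\varepsilon^2\log\big(\varepsilon^{-1}\log(nW)\big)}\right).$$

**Proof.** Let $t=\lfloor(n-1)/2\rfloor$. Join a center to vertices $a_1,\dots,a_t$ by edges of weight $1$, and attach a leaf to each $a_i$ by an edge of weight $W$. If $n$ is even, attach one more leaf to the center with weight $1$.

Since $T\ge2$, the submatrix of $Z$ on $a_1,\dots,a_t$ is finite. By symmetry it equals $zJ+\Delta I$ for some $z\in\mathbb R$, where

$$\Delta=\log\frac{\sum_{r=1}^T(P^r)_{a_1a_1}}{\sum_{r=1}^T(P^r)_{a_1a_2}}.$$

The numerator is at least $(P^2)_{a_1a_1}\ge1/2$. A walk from $a_1$ reaches the center within $T$ steps with probability at most $T/(W+1)$. By symmetry among $a_2,\dots,a_t$, each term of the denominator is at most $T/((W+1)(t-1))$. Thus, for large $n$,

$$\Delta\ge\log\frac{(W+1)(t-1)}{2T^2}\ge\frac12\log(nW).$$

Take a factorization of dimension $d$ and error $\varepsilon$. Restrict it to this submatrix, subtract $zJ$, and divide by $\Delta$. The result has rank at most $d+1$ and is within $\delta=2\varepsilon/\log(nW)$ of the identity in every entry. For $\varepsilon=0$, this gives $d\ge t-1$. In the stated range of $\varepsilon$, we have $1/(2\sqrt t)\le\delta<1/4$ for large $n$, and Thm. 3.1 gives the claim. □

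### 3.2 Dense Classes and Large Windows

The *sign rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs.

**Theorem 3.3.** ([2]) *There is $c_0>0$ such that, for every $t$, some $t\times t$ sign matrix $\Sigma_t$ has sign rank at least $c_0t$.*

**Theorem 3.4.** *The following hold for every $\varepsilon\ge0$, with unweighted graphs.*

*(a) If $\mathcal C$ is closed under subgraphs and is not nowhere dense, there is $T$ such that, for all large $n$, some connected $G\in\mathcal C$ with at most $n$ vertices has $\dim_\varepsilon(G,T)=\Omega(\sqrt n)$.*

*(b) For every $T$, some connected graph of maximum degree at most three has $\dim_\varepsilon(G,T)\ge c_02^{\lfloor(T-1)/2\rfloor}-1$.*

**Proof.** Suppose $G$ has distinct vertices $w_1,\dots,w_t,c_1,\dots,c_t$ such that $\operatorname{dist}(w_i,c_j)\le T$ exactly when $(\Sigma_t)_{ij}=1$. Take $\tau$ large in the definition of $\dim_\varepsilon$. After adding a suitable constant, the submatrix of $XY^\top$ on these vertices has sign pattern $\Sigma_t$. Hence $\dim_\varepsilon(G,T)\ge c_0t-1$. It remains to construct such graphs.

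(a) For some $r\ge0$, the class contains the $r$-subdivision of every graph. Take the bipartite graph whose edges are the positive entries of $\Sigma_t$. Make it connected by adding to each side one vertex adjacent to the whole other side. Its $r$-subdivision has at most $2(t+1)+r(t+1)^2$ vertices, and it has the required distances for $T=r+1$.

(b) Let $a=\lfloor(T-1)/2\rfloor$ and $t=2^a$. Make each $w_i$ and each $c_j$ the root of its own complete binary tree of depth $a$. Join leaf $j$ under $w_i$ to leaf $i$ under $c_j$ by a path. Its length is $T-2a$ if $(\Sigma_t)_{ij}=1$, and $T-2a+1$ otherwise. Any route from $w_i$ to $c_j$ uses at least $2a$ tree edges. So it can have length at most $T$ only by using a single joining path of length $T-2a$, and the distances are as required. □

Corollary 2.10 and Thm. 3.4(a) give a dichotomy.

**Corollary 3.5.** *Let $\mathcal C$ be closed under subgraphs. The connected unweighted graphs in $\mathcal C$ satisfy $\dim_\varepsilon(G,T)\le n^{o(1)}$ for all fixed $T$ and $\varepsilon>0$ if and only if $\mathcal C$ is nowhere dense.*

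**Remark 2.** With $r=1$, the graphs in Thm. 3.4(a) have arboricity at most two and need dimension $\Omega(\sqrt n)$ at $T=2$. So bounded arboricity, which suffices to represent adjacency in constant dimension [7], does not suffice for DeepWalk.

## 4 RELATED WORK

The factorization view of skip-gram is due to Levy and Goldberg [15], and Qiu et al. [19] derived the closed form for DeepWalk. The latter paper names the element-wise logarithm as an operator for which analytical tools were lacking. Thm. 2.4 is such a tool. Convergence rates for the co-occurrence counts appear in [14, 20], and the limit $T\to\infty$ is studied in [5]. Low-dimensional guarantees on block models [8, 13, 22] rest on the low rank of the underlying model, whereas here $Z$ may have rank linear in $n$.

Closest to our question, Chanpuriya et al. represent the sign pattern of an adjacency matrix in dimension $2\Delta+1$ for maximum degree $\Delta$ [6], and in dimension $O(\alpha^2)$ for arboricity $\alpha$ [7]. They use the polynomial method of [2], as does our Thm. 2.8. Bangachev et al. [4] study dimension and margin for sparse relevance patterns in retrieval. Esperet, Harms and Kupavskii [10] show that a subgraph-closed class has constant-size sketches for each fixed distance threshold exactly when it has bounded expansion, with subdivisions as the obstruction. In our terms, that result concerns which entries of $Z$ are finite. We also approximate their values, which depend on all short walks.

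Several ingredients of our proofs are borrowed. Entrywise approximation by random projection is developed in [3, 21]. Bounding $\gamma_2$ by decomposing a matrix into equality tests is standard in communication complexity [12]. The recursion in Thm. 2.6 comes from first-order model checking [11].

## 5 CONCLUSION

On unweighted networks of bounded expansion, DeepWalk remains an approximate factorization of the closed-form matrix in dimension $O(\varepsilon^{-2}\log^3n)$. The exponent three is optimal for entrywise factorization. Among subgraph-closed classes, nowhere density is exactly the condition for dimension $n^{o(1)}$.

Several questions remain. Our constants are large, and the best dependence on $T$ for planar networks is open. Our guarantee for trained embeddings is a weighted average and concerns global optimization, so it would be useful to know what gradient methods achieve. Finally, the second-order walks of node2vec do not split at a hub as in Eq. 4, and they need a further idea.

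## APPENDIX

**Theorem 2.1.** *Let $0\le\varepsilon\le1$ and $d\ge\dim_\varepsilon(G,T)$. Almost surely, every sequence that is optimal in dimension $d$ satisfies $\limsup_L\operatorname{Err}(X_L,Y_L)\le2\varepsilon^2$.*

**Proof.** For $p\ge0$ and $q>0$, let $\psi_{p,q}(z)$ be $-p\log\sigma(z)-q\log\sigma(-z)$ minus its infimum over $z$. If $p=0$, then $\psi_{p,q}(z)=q\log(1+e^z)$.

If $p>0$, the minimizer is $z^*=\log(p/q)$, and $\psi''_{p,q}(z)=(p+q)\sigma(z)\sigma(-z)$. At $z^*$ this equals $h=pq/(p+q)$. Also $|(\log\psi''_{p,q})'|=|1-2\sigma|\le1$, so $he^{-|\delta|}\le\psi''_{p,q}(z^*+\delta)\le he^{|\delta|}$. Integrating twice,

$$h\big(e^{-|\delta|}-1+|\delta|\big)\le\psi_{p,q}(z^*+\delta)\le h\big(e^{|\delta|}-1-|\delta|\big). \tag{5}$$

The left side is at least $e^{-1}h\min\{\delta^2,|\delta|\}$. For $|\delta|\le1$, the right side is at most $(e-2)h\delta^2$.

Work on the event that $\hat p\to p$ and $\hat q\to q$. For large $L$, all $\hat q_{wc}$ are positive, and $\hat p_{wc}>0$ exactly when $K_{wc}>0$. Maximizing $\mathcal L_L$ is then the same as minimizing

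$$\Psi_L(X,Y)=\sum_{w,c}\psi_{\hat p_{wc},\hat q_{wc}}(x_w^\top y_c).$$

Fix $\tau$ and take $(X,Y)$ from the definition of $\dim_\varepsilon$, padded with zeros to dimension $d$. Since $\sum q_{wc}=b$, Eq. 5 gives $\lim_L\Psi_L(X,Y)\le(e-2)\varepsilon^2H+be^{-\tau}$. As $\tau$ is arbitrary, every optimal sequence satisfies

$$\limsup_L\Psi_L(X_L,Y_L)\le(e-2)\varepsilon^2H.$$

Along such a sequence, the lower bound in Eq. 5 keeps $x_w^\top y_c$ bounded when $K_{wc}>0$. Likewise, $\log(1+e^{x_w^\top y_c})$ stays bounded when $K_{wc}=0$. So replacing $\hat p,\hat q$ by $p,q$ changes $\Psi_L(X_L,Y_L)$ by $o(1)$. Applying the lower bound in Eq. 5 again gives

$$\Psi_L(X_L,Y_L)\ge e^{-1}H\operatorname{Err}(X_L,Y_L)-o(1).$$

The claim follows because $e(e-2)<2$. □

**Theorem 2.8.** *There is a real matrix $\Phi$ of rank at most $(3s2^k)^{\ell+1}$ such that $\Phi_{wc}=0$ if and only if $K_{wc}>0$.*

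**Proof.** We use the tree of Thm. 2.6. For each node $\nu$ of height $j$, we construct a matrix $\Phi^\nu$ on $Q_\nu$ that vanishes exactly where $K_{wc}>0$ and has rank at most $(3s2^k)^{j+1}$. The matrix at the root is $\Phi$.

By Eq. 4, the indicator of $K^{S_\nu}_{wc}=0$ is

$$E^\nu_{wc}=\prod_{i=1}^k\big(1-\mathbf 1[u_{w,i}>0]\,\mathbf 1[u'_{c,i}>0]\big),$$

so $\operatorname{rank}E^\nu\le2^k$. At a leaf, Thm. 2.6(c) lets us take $\Phi^\nu=E^\nu$ on $Q_\nu$.

Now let $\nu$ have height $j\ge1$, and put $\rho=(3s2^k)^j$. For each child $\nu'$, write $\Phi^{\nu'}_{wc}=x_w^\top y_c^{\nu'}$ with vectors in $\mathbb R^\rho$. The row sets of the children are disjoint, so $x_w$ is unambiguous.

Give the children distinct real labels $\theta_{\nu'}$, and let $\theta(w)$ be the label of the child whose row set contains $w$. If there is no such child, let $\theta(w)$ be an unused number and let $x_w=0$. For a column $c$, let $\mathcal I_c$ be the set of children whose column sets contain $c$, so that $|\mathcal I_c|\le s$. Define

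$$f_c(\theta)=\prod_{\nu'\in\mathcal I_c}(\theta-\theta_{\nu'}).$$

By Lagrange interpolation, choose an $\mathbb R^\rho$-valued polynomial $y_c(\theta)$ of degree at most $s-1$ with $y_c(\theta_{\nu'})=y_c^{\nu'}$ for all $\nu'\in\mathcal I_c$. For a large number $t$, set

$$\Phi^\nu_{wc}=E^\nu_{wc}\cdot\Big(t\,f_c(\theta(w))+x_w^\top y_c(\theta(w))\Big).$$

Expanding in powers of $\theta(w)$ shows that the second factor has rank at most $s+1+s\rho\le3s\rho$. Hence $\operatorname{rank}\Phi^\nu\le3s2^k\rho$.

Suppose $(w,c)$ lies in the rectangle of a child $\nu'$. Then the second factor equals $\Phi^{\nu'}_{wc}$. If $K_{wc}>0$, this factor is zero. If $K_{wc}=0$, both factors are nonzero.

Suppose instead that $(w,c)$ lies in the rectangle of no child. Then $f_c(\theta(w))\ne0$, so for large $t$ the second factor is nonzero at all such pairs. By Thm. 2.6(c), the first factor vanishes exactly when $K_{wc}>0$. □
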